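# Traveling bursts in a mirrored FitzHugh–Nagumo axon

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper adds diffusion to the mirrored FitzHugh–Nagumo model of Franci, Drion and Sepulchre and asks which spike patterns the resulting axon conducts without distortion. The question is answered for a small timescale ratio, for speeds bounded away from zero, and under explicit conditions on the nullclines. Below the transcritical current, an axon with a competitive rest state carries exactly one solitary wave. With a cooperative rest state, the solitary waves with $N\ge2$ spikes are in bijection with the primitive binary necklaces of length $N$. Each is a succession of bursts, and a wave with $r$ bursts has exactly $r-1$ unstable eigenvalues, so that exactly one $N$-spike wave is stable. One smallness condition serves for all $N$. Above the transcritical current, a cooperative rest state is invaded by a unique wave, which never stops firing.

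## 1 Introduction

Many neurons signal with bursts, and a burst keeps its timing along an axon only if its spikes travel at a common speed. In Nagumo's equation [1], a spike is followed by a refractory wake that slows down the next one. The single fast pulse exists [2] and is stable [3, 4]. Multiple pulses are known in special regimes, where the tail of the pulse oscillates or near a degenerate homoclinic orbit [5, 6, 7, 8].

Franci, Drion and Sepulchre [9] replaced the recovery term $n$ of the FitzHugh–Nagumo model by $n^2$, to account for cooperative gating variables such as calcium activation. They identified new types of excitability, marked by after-depolarization and rest-spike bistability. That paper and its developments [10, 11] concern a space-clamped membrane. We ask what the mirror does to propagation: which spike patterns travel, how many are there, and which are stable?

The closest earlier result is due to Carpenter [2, 12]. For Hodgkin–Huxley systems with two slow variables, she proved that trains of any finite length exist when the recovering membrane passes through a state with the same front speed as rest. The mirror produces her mechanism with one slow variable. Her topological method gives existence, but neither a count nor stability. Pulse trains have also been studied asymptotically [13] and numerically [14]. The combinatorics found below is that of unimodal maps [15], which Homburg, Kokubu and Krupa [16] met in the local unfolding of an inclination-flip homoclinic orbit.

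We work under assumptions (A1)–(A3) of Section 2, fix a positive lower bound on the speed, and take the timescale ratio $\epsilon$ small. Below the transcritical current we then list all solitary waves, order them by speed, and count the unstable eigenvalues of each. A cooperative axon has $1,1,2,3,6,9,18,30,\dots$ solitary waves with $N=1,2,3,\dots$ spikes, and exactly one of them is stable for each $N$. A competitive axon has only the single pulse. The bound on $\epsilon$ does not depend on $N$, and the parameters need not be close to a bifurcation point.

Section 2 introduces the model. Section 3 reduces its waves to chains of three elementary jumps. Solitary waves are classified in Section 4, and their stability is determined in Section 5. Section 6 treats the bistable range, and Section 7 discusses the results.

## 2 A mirrored Nagumo equation and its physiological interpretation

We study
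$$V_t=V_{xx}+F(V,n),\qquad n_t=\epsilon\,G(V,n),\tag{1}$$
with the kinetics of [9]:
$$F=V-\frac{V^3}{3}-n^2+I,\qquad G=g(V)-n,\qquad g(V)=\frac{2}{1+e^{-5(V-V_0)}}+n_0 .$$
The nullcline $F=0$ has a left branch $V_-(n)\le-1$, a middle branch $V_m(n)$ and a right branch $V_+(n)\ge1$. It crosses itself at the transcritical current $I^\star=2/3$. The right branch ends in a fold at $n_f=\sqrt{I+2/3}$. For $I>I^\star$, the left branch is interrupted between two folds at $\pm n_g$, where $n_g=\sqrt{I-2/3}$. We write $G_\pm(n)=G(V_\pm(n),n)$.

We assume $I\ne I^\star$ and the following.

- **(A1)** There is a rest state $(V_r,n_r)$ with $V_r=V_-(n_r)<-1$, $G_-(n_r)=0$, $G_-'(n_r)<0$ and $0<n_r^2<I$. We set $n_d=\sqrt{2I-n_r^2}\in(|n_r|,n_f)$.
- **(A2)** $G_+>0$ on $[n_r,n_f]$.
- **(A3)** If $I<I^\star$, then $G_-<0$ on $(n_r,n_d]$. If $I>I^\star$, then $n_r<0$ and $G_-<0$ on $[n_g,n_d]$.

As in [9], rest is *competitive* if $n_r>0$ and *cooperative* if $n_r<0$.

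The assumptions are easy to check. On the left branch, $(V^2-1)^2\ge4(I^\star-I+n^2)$, so $|V_-'|\le|n|/\sqrt{I^\star-I+n^2}$. Suppose that $g'\le1$ on $V\le-1$, that $g(-\sqrt3)^2<I<I^\star$, and that $g(1)>n_f$. Then $G_-'<0$, and (A1)–(A3) hold provided $n_r\neq0$. In the Type IV region of [9] one has $g(-1)<0$, and hence $n_r<0$.

For example, take $V_0=0$ and $n_0=-1/2$. Then $g(1)>1.48$, and on $V\le-1$ we have $-0.5<g<-0.486$ and $g'<0.067$. The same bound on $V_-'$ gives (A1)–(A3) for every $I\in[0.25,0.9]$ other than $I^\star$.

### Waves and fronts

A solution of (1) that depends only on $\xi=x+ct$ satisfies
$$V'=W,\qquad W'=cW-F(V,n),\qquad n'=\frac{\epsilon}{c}\,G(V,n).\tag{2}$$
A *wave* is a bounded nonconstant solution $X=(V,W,n)$ of (2) that tends to rest as $\xi\to-\infty$. It is *solitary* if it also tends to rest as $\xi\to+\infty$. Translates are identified.

For $\epsilon=0$, system (2) becomes the layer problem $V''-cV'+F(V,n)=0$ with $n$ constant. For $|I-n^2|<2/3$, put
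$$\theta(n)=-\sqrt{3/2}\;V_m(n),\qquad\text{so that}\qquad \theta'(n)=-\frac{\sqrt6\,n}{1-V_m(n)^2}.\tag{3}$$
The following facts about the layer problem with $c>0$ are classical [17, 18].

- **(L1)** A bounded solution is an equilibrium or joins two equilibria. Away from the folds, $V_\pm$ are saddles and $V_m$ is a source.
- **(L2)** An *upstroke* from $V_-$ to $V_+$ exists exactly when $c=\theta(n)$, and a *downstroke* exactly when $c=-\theta(n)$. These *jumps* are unique up to translation and solve $\phi'=\pm(\phi-V_-)(V_+-\phi)/\sqrt6$. They break transversally as $c$ varies. For smaller $c$, the orbit falls short of its target and turns back.
- **(L3)** If $|I-n^2|\ge2/3$ and $c<\sqrt{3/2}$, every bounded solution is an equilibrium.

Let $c_0=\theta(n_r)\in(0,\sqrt{3/2})$. At this speed, upstrokes exist only at $n=\pm n_r$ and downstrokes only at $n=\pm n_d$.

We fix an arbitrary $c_{\min}\in(0,c_0)$ and call a wave *fast* if $c\ge c_{\min}$. Throughout, $C$ and $\kappa$ denote positive constants. These constants, all $o(1)$ terms and all smallness conditions on $\epsilon$ are uniform over fast waves, whatever their number of spikes.

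### The physiology behind the mirror level

By (3), the front speed increases with $n$ exactly where the model is cooperative. After a spike, $n$ decreases from $n_d$ towards rest. If $n_r<0$, it passes the *mirror level* $|n_r|$, where the voltage rises through its resting value and the after-depolarization begins. At that instant the voltage equation is identical to the one at rest. A second spike fired there keeps pace with the first. An earlier one would be slower, and a later one faster.

## 3 Three jumps organize all fast waves

An upstroke has *type 0* if it occurs at $n_r$. If $n_r<0$, an upstroke at the mirror level has *type 1*. The *skeleton* $\Gamma$ is the union of these upstrokes, the downstroke at $n_d$, and the following arcs:

- the right branch over $[n_r,n_d]$;
- the left branch over $[n_r,n_d]$ if $I<I^\star$, or over $\{n_r\}\cup[|n_r|,n_d]$ if $I>I^\star$.

At rest, the linearization of (1) has a solution proportional to $e^{\lambda t+\nu\xi}$ when
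$$(\lambda+c\nu-\nu^2-F_V)(\lambda+c\nu+\epsilon)=\epsilon g'F_n.\tag{4}$$

**Lemma 1.** *If $c,\epsilon>0$ and $\operatorname{Re}\lambda\ge0$, then (4) has one root with $\operatorname{Re}\nu>c$ and two with $\operatorname{Re}\nu<0$.*

*Proof.* If $0\le\operatorname{Re}\nu\le c$, the two factors have real parts at least $|F_V|$ and $\epsilon$. If their product is real, it is therefore at least $\epsilon|F_V|$. But $G_-'(n_r)<0$ means $g'F_n<|F_V|$. So no root lies in this strip, and the roots can be counted as $\lambda\to+\infty$. ∎

**Lemma 2.** *Every fast wave has speed $c_0+o(1)$ and stays within distance $o(1)$ of $\Gamma$.*

*Proof.* Take fast waves $X_k$ with $\epsilon_k\to0$. They are uniformly bounded: $n$ is an average of $g(V)$, $V$ is bounded by the maximum principle, and $W(\xi)=\int_\xi^\infty e^{-c(s-\xi)}F\,ds$.

*Step 1: the speed.* By Lemma 1, $u=e^{-c\xi/2}(V-V_r)$ tends to zero at both ends. The equation for $n$ gives $e^{-c\xi/2}|n-n_r|\le C\epsilon\|u\|_\infty$. Hence
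$$u''=(c^2/4-m)u+O(\epsilon\|u\|_\infty),$$
where $m$ is the mean of $1-V^2$ between $V_r$ and $V(\xi)$. At a maximum of $|u|$ we obtain $c^2/4\le m+C\epsilon$. So the speeds are bounded, and $V>-1$ somewhere.

Pass to a subsequence with $c_k\to c$. Any sequence of translates of the $X_k$ has a subsequence converging locally uniformly to a bounded layer solution. By (L1), if this limit tends to a saddle as $\xi\to-\infty$, it is constant or a jump.

As long as $X_k$ has not left a tube of radius $\rho$ around the left branch, (A1) gives $|n-n_r|\le C\rho$. Since $V>-1$ somewhere, it does leave. The limit at the first exit is an upstroke at a level within $C\rho$ of $n_r$. As $\rho$ is arbitrary, $c=c_0$.

*Step 2: the folds.* Suppose that points of $X_k$ converge to a point of the right branch with $n_d<n<n_f$. No downstroke exists at these levels. The same exit argument shows that $X_k$ follows the branch, with $n$ increasing, to any prescribed distance from the fold.

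Let $\mathcal B$ be a small closed ball around the fold on which $G>0$. By (L3) and compactness, there is $\delta>0$ such that $X_k$ avoids $\partial\mathcal B\cap\{n\ge n_f-\delta\}$ for large $k$. Thus $X_k$ is trapped in $\mathcal B$, where $n'\ge\kappa\epsilon_k$. This is absurd. For $I>I^\star$, the same argument excludes points of the left branch with $n_g<n<|n_r|$.

*Step 3: the skeleton.* Prolong every arc of $\Gamma$, including the one-point arc if there is one, by a small $\delta$ at both ends. Let $\rho\ll\delta$, and suppose that $X_k$ first reaches distance $\rho$ from the prolonged skeleton at $\xi_k$.

A limit centered at times not later than $\xi_k$ tends backwards to a saddle near these arcs. It is therefore constant or a jump of $\Gamma$. In particular, $X_k(\xi_k)$ converges to a point of an outer branch beyond a prolongation. So $X_k$ has crossed the middle of that prolongation outwards. Step 2 forbids this at the ends that it covers, and the sign of $G$ forbids it at the others. Since $\delta$ and $\rho$ are arbitrarily small, the lemma follows. ∎

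### Slow passages

Near each arc, Fenichel's normal form [19] provides coordinates in which
$$a'=\Lambda_u\,a,\qquad b'=-\Lambda_s\,b,\qquad y'=\epsilon\,\big(h(y)+H\,ab\big).\tag{5}$$
Here $\Lambda_u,\Lambda_s,H$ are functions of $(a,b,y)$. The coordinates and coefficients also depend on $(c,\epsilon)$, and have any prescribed finite smoothness.

We take $y=n$ on $\{a=b=0\}$. For $\epsilon=0$ this gives $y=n$ on $\{ab=0\}$ and $h=G_\pm/c$. On the left arc $h(n_r)=0$, and the local unstable manifold of rest is $\{b=0,\ y=n_r\}$.

We use boxes $|a|,|b|\le\rho$, slightly longer than the arcs. Signs are chosen so that the jumps *take off* through $a=\rho$ and *land* through $b=\rho$. The unstable eigenvalue of a layer saddle exceeds $c$. Hence there is $\mu\in(0,c_0/2)$ with $\Lambda_u\ge c+3\mu$ and $\Lambda_s\ge3\mu$ whenever $\rho$, $\epsilon$ and $|c-c_0|$ are small. We extend the coefficients to all real $y$, keeping these inequalities and bounded derivatives.

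The next lemma is a version of Shilnikov's boundary value problem [20]. We include its proof because Section 5 uses one of the estimates.

**Lemma 3.** *Fix $\rho$ small. For small $\epsilon$ and $T\ge1$, system (5) has a unique solution $X(\xi;q,T,c)$ on $[0,T]$ with $b(0)=\rho$, $y(0)=q$ and $a(T)=\rho$. Let $\bar y'=\epsilon h(\bar y)$ with $\bar y(0)=q$, and set*
$$p=\bar y(T),\qquad A=a(0),\qquad B=b(T),\qquad R=y(T)-p .$$
*Then $A,B,R$ and their first derivatives in $(q,T,c)$ are $O(e^{-\mu T})$. Moreover, $\partial_TA<0$ and $|\partial_TX(\xi)|\le Ce^{-(c+2\mu)(T-\xi)}$.*

*Proof.* Put $z=(b,y,c)$. The variational equation is diagonal up to terms of size $O(\rho+\epsilon)$. So the cone $|\delta z|\le|\delta a|$ is forward invariant. Inside it, $|\delta a|$ grows at rate at least $c+2\mu$. Outside it, $|\delta z|$ grows at rate at most $\mu$.

The time needed to reach $a=\rho$ therefore has a negative derivative with respect to $a(0)\in(0,\rho]$, and it takes all values in $[0,\infty)$. This gives existence, uniqueness, smoothness and $\partial_TA<0$.

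The variation $\partial_TX$ has $\delta z(0)=0$ and $\delta a(T)=-a'(T)$. It lies in the cone and obeys the stated bound. The variations with respect to $q$ and $c$ have $\delta a(T)=0$. They lie outside the cone and are $O(e^{\mu T})$.

Now $a(\xi)=\rho\exp(-\int_\xi^T\Lambda_u)$ and $b(\xi)=\rho\exp(-\int_0^\xi\Lambda_s)$. Hence $A$, $B$, $a(\xi)b(\xi)$ and their first derivatives are $O(Te^{-2\mu T})$. Gronwall's inequality then bounds $R$ and its first derivatives by $CT^2e^{(C\epsilon-2\mu)T}$. ∎

We only need passages with $q$ near a landing level and $p$ near the next take-off level. These stay in the boxes. Since $|h(q)|\ge\kappa$, they satisfy
$$T\ge\kappa/\epsilon,\qquad |h(p)|\ge\kappa e^{-C\epsilon T}.\tag{6}$$
We use $p$ in place of $T$ as an independent variable. By (6), the derivatives of $T(q,p,c)$ are $O(\epsilon^{-1}e^{C\epsilon T})$. So $A,B,R$ and their first derivatives in $(q,p,c)$ are $O(e^{-\mu T/2})$.

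Before an upstroke of type 0, $T\to\infty$ as $p\downarrow n_r$. We define
$$A=B=R=0\qquad\text{for }p\le n_r.\tag{7}$$
The extended functions are $C^1$, with $C^1$ norm $O(e^{-\kappa/\epsilon})$. As a function of $p$, $A$ is nonincreasing on the right arc and nondecreasing on the left arc.

### Chains of jumps

For a jump, let $\vartheta=\theta$ if it is an upstroke and $\vartheta=-\theta$ if it is a downstroke. Let $K$ be the value of $\vartheta'$ at its level. By (3),
$$K>0\ \text{ for the downstroke},\qquad K<0\ \text{ for type 1},\qquad \operatorname{sign}K=-\operatorname{sign}n_r\ \text{ for type 0}.\tag{8}$$

The flow along a jump maps take-off coordinates $(b,y)$ to landing coordinates $(a^+,y^+)$. For $\epsilon=b=0$ we have $y^+=y$, and by (L2) $a^+$ is a positive multiple of $\vartheta(y)-c$. The implicit function theorem rewrites this map as
$$y=P(b,a^+,c,\epsilon),\qquad y^+=Q(b,a^+,c,\epsilon).$$
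The derivatives $\partial P/\partial a^+$ and $\partial P/\partial c$ have the sign of $K$ and are bounded away from zero.

Let $s=(s_i)_{i\in\mathbb Z}$ be a sequence of types that can succeed one another along $\Gamma$. Jump $2i-1$ is an upstroke of type $s_i$, and jump $2i$ is a downstroke. A *chain* for $s$ is a sequence $(p_j,q_j)$, with both entries within a small fixed $\delta$ of the level of jump $j$, such that
$$p_j=P_j(B_{j-1},A_j,c,\epsilon)-R_{j-1},\qquad q_j=Q_j(B_{j-1},A_j,c,\epsilon).\tag{9}$$
Here $A_j,B_j,R_j$ belong to the passage after jump $j$ and are evaluated at $(q_j,p_{j+1},c)$. This gluing is in the spirit of Lin's method [21].

When $s_i=0$ we put $\eta_i=p_{2i-1}-n_r$. If $\eta_i>0$, the preceding passage is a true orbit segment. If $\eta_i=0$, the orbit before it converges to rest, and the orbit after it is the unstable manifold of rest. Negative values are only formal.

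**Lemma 4.** *There is an interval $J$ around $c_0$ such that, for small $\epsilon$, every $s$ has exactly one chain for each $c\in J$. Each $\eta_i$ is continuous and strictly monotone in $c$, is increasing if $n_r<0$, and has a zero in $J$. With $P$ the function of the type 0 upstroke,*
$$\eta_i(c)=P(0,0,c,\epsilon)-n_r+O(e^{-\kappa/\epsilon}).\tag{10}$$
*The same holds for one-sided chains, indexed by $j\ge1$, with $B_0=R_0=0$.*

*Proof.* Choose $J$ so that $P_j(0,0,c,0)=Q_j(0,0,c,0)$ lies within $\delta/2$ of the level of jump $j$. The right-hand side of (9) differs from $(P_j,Q_j)(0,0,c,\epsilon)$ by a term whose size and Lipschitz constant, in $c$ and in the supremum norm, are $O(e^{-\kappa/\epsilon})$. It is therefore a contraction. The error in (10) also has Lipschitz constant $O(e^{-\kappa/\epsilon})$ in $c$, so the remaining claims follow from the sign of $\partial P/\partial c$. ∎

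## 4 Necklaces count the solitary waves of a cooperative axon

By Lemma 2, a fast wave alternates between passages and jumps of $\Gamma$. The types of its upstrokes form its *word*, which begins with 0. A maximal block $01\cdots1$ is a *burst*.

We use the order of unimodal dynamics [15]. Suppose that two sequences $s_1s_2\cdots$ and $s_1's_2'\cdots$ first differ at place $m$, and that their common prefix contains $k$ zeros. We write
$$s\prec s'\quad\text{if}\quad(-1)^k(s_m'-s_m)>0.$$
This is a total order. A word $w$ of length $N$ is *admissible* if it begins with 0 and its periodic repetition $w^\infty$ strictly precedes its shifts by $1,\dots,N-1$ places.

A *primitive necklace* is a word, taken up to rotation, that is not a power of a shorter word. Every primitive binary necklace other than the single letter 1 has exactly one admissible rotation, its smallest. Finally, put
$$\tau(\ell)=\int_\ell^{n_d}\frac{dn}{G_+(n)}+\int_{|n_r|}^{n_d}\frac{dn}{|G_-(n)|}.$$

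**Theorem 1.** *Assume (A1)–(A3), $I<I^\star$ and $n_r<0$. There is $\epsilon_0>0$ such that the following holds for $0<\epsilon<\epsilon_0$.*

1. *Each admissible word is the word of exactly one fast solitary wave, and there are no other fast solitary waves. One wave has a single spike. For every $N\ge2$, the number with $N$ spikes is*
$$\frac1N\sum_{d\mid N}\text{Möb}(d)\,2^{N/d},$$
*where Möb is the Möbius function.*
2. *The speeds satisfy $c(w)>c(w')$ if and only if $w^\infty\prec w'^\infty$. They all lie in one interval of length $O(e^{-\kappa/\epsilon})$.*
3. *At a fixed point of the axon, the first interspike interval of a burst lasts $(\tau(n_r)+o(1))/\epsilon$, and the later ones last $(\tau(|n_r|)+o(1))/\epsilon$. A pause between bursts lasts at least $\kappa/\epsilon^2$.*

For example, the waves with at most four spikes, written as lists of burst lengths and in order of increasing speed, are
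$$(1),\quad(2),\quad(2,1,1),\quad(2,1),\quad(3),\quad(3,1),\quad(4).$$
The proof rests on a comparison of chains.

**Lemma 5.** *In the setting of Theorem 1, take chains for $s$ and $s'$ at the same speed, with $s_1=s_1'=0$, $\eta_1=0$ and $\eta_1'\ne0$. If $s_1s_2\cdots\ne s_1's_2'\cdots$, then $\eta_1'>0$ exactly when $s_1s_2\cdots\prec s_1's_2'\cdots$.*

*Proof.* Write $\Delta$ for primed minus unprimed. Let $\omega=O(e^{-\kappa/\epsilon})$ bound the first derivatives of $A,B,R$. By (7), the statement
$$\Delta p_j\ne0,\qquad|\Delta B_{j-1}|+|\Delta R_{j-1}|\le4\omega|\Delta p_j|\tag{11}$$
holds for $j=1$.

Suppose that (11) holds for $j$ and that jump $j$ is the same in both chains. By (9), $\Delta A_j$ has the sign of $K_j\Delta p_j$, and $|\Delta q_j|\le C|\Delta A_j|$. Hence
$$(1+O(\omega))\,\Delta A_j=A(q_j,p_{j+1}',c)-A(q_j,p_{j+1},c).$$
It follows that $\Delta p_{j+1}\ne0$ and $|\Delta q_j|\le|\Delta p_{j+1}|$, which gives (11) for $j+1$.

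By the monotonicity of $A$, the sign of $\Delta p_{j+1}$ is that of $-K_j\Delta p_j$ after an upstroke and that of $K_j\Delta p_j$ after a downstroke. By (8), a spike of type 0 therefore reverses the sign of $\Delta p$, and a spike of type 1 preserves it. At the first place $m$ where the sequences differ, $\Delta p_{2m-1}$ has the sign of $s_m'-s_m$. Since $\Delta p_1=\eta_1'$, the lemma follows. ∎

*Proof of Theorem 1.* A fast solitary wave first takes off with $b=0$ and $y=n_r$. It last lands with $a=0$, because it then stays in the left box forever. Conversely, an orbit that lands there with $a=0$ converges to rest. By (7), a solitary wave with word $w$ and speed $c$ is thus the same thing as a chain for $w^\infty$ with
$$\eta_1=0,\qquad\eta_i>0\quad\text{whenever }2\le i\le N\text{ and }w_i=0.\tag{12}$$
By Lemma 4, each word has at most one wave. Also, two fast waves with the same speed coincide, since both follow the branch $a>0$ of the unstable manifold of rest.

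Suppose that (12) holds. A proper shift of $w^\infty$ that begins with 0 has a positive first $\eta$. By uniqueness of chains it differs from $w^\infty$, and by Lemma 5 it comes after $w^\infty$. A shift that begins with 1 comes after $w^\infty$ by definition. So $w$ is admissible.

Conversely, let $w$ be admissible and choose $c$ with $\eta_1=0$. Lemma 5 shows that no $\eta_i$ is negative. Cut the chain wherever $\eta_i=0$. The pieces are solitary waves of the same speed, so they all have the same word. Since $w$ is not a proper power, there is only one cut per period, and (12) holds. Möbius inversion counts the primitive necklaces, which proves item 1.

Let $w'\ne w$ be admissible. At the speed $c(w)$, the chain for $w'^\infty$ has $\eta_1'\neq0$, with the sign of $c(w)-c(w')$. Lemma 5 gives the ordering. Equation (10) with $\eta_1=0$ gives the length of the interval.

A jump takes a bounded time $t$, and a passage takes the time $T/c=\epsilon^{-1}\int_q^p dy/(ch)$. This gives the interspike intervals. Finally, (10) and $\eta_1=0$ imply $\eta_i=O(e^{-\kappa/\epsilon})$ whenever $w_i=0$. By (6), the preceding passage has $T\ge\kappa/\epsilon^2$. ∎

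### Absence of traveling bursts in competitive axons

**Theorem 2.** *Assume (A1)–(A3) and $n_r>0$, so that $I<I^\star$. For small $\epsilon$ there is exactly one fast solitary wave, and it has one spike.*

*Proof.* The skeleton has no upstroke of type 1. The chain for the constant sequence 0 is unique, so all its $\eta_i$ are equal. Thus (12) forces $N=1$, and Lemma 4 gives exactly one speed. ∎

## 5 Single bursts are the only stable fast solitary waves

In the moving frame, the linearization of (1) at a wave is
$$L\binom uv=\binom{u''-cu'+F_Vu+F_nv}{-cv'+\epsilon(g'(V)u-v)},$$
acting on bounded uniformly continuous functions.

**Theorem 3.** *Assume (A1)–(A3) and $I<I^\star$. There is $\epsilon_0>0$ such that, for $0<\epsilon<\epsilon_0$, the following holds for every fast solitary wave. If the wave has $r$ bursts, the spectrum of $L$ in $\operatorname{Re}\lambda\ge0$ consists of the simple eigenvalue $0$ and exactly $r-1$ eigenvalues with positive real part, counted with multiplicity. If $r=1$, every solution of (1) that starts sufficiently close to the wave in the supremum norm converges to a translate of it.*

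In a cooperative axon, the only stable fast solitary wave with $N$ spikes is therefore $01^{N-1}$. The proof uses an exponential weight that separates the jumps from one another, and attaches one small eigenvalue to each jump.

*Proof.* **Step 1: the weight.** For $\operatorname{Re}\lambda\ge0$, Lemma 1 shows that the eigenvalue equation has the same hyperbolic limit at both ends. So $L-\lambda$ is Fredholm of index zero [22]. No spatial exponent has real part in $[0,c]$. Hence a generalized eigenfunction is bounded if and only if its product with $e^{-c\xi}$ is bounded. We may thus count the eigenvalues of $\mathcal L=e^{-c\xi}Le^{c\xi}$,
$$\mathcal L\binom uv=\binom{u''+cu'+F_Vu+F_nv}{-cv'-(c^2+\epsilon)v+\epsilon g'(V)u},$$
on bounded continuous functions with the supremum norm.

**Step 2: local limits.** Let $\xi_1<\dots<\xi_{2N}$ be the take-off points of the wave. They are at least $\kappa/\epsilon$ apart. A *local limit* is obtained by letting $\epsilon\to0$ along any sequence of fast solitary waves, translating them arbitrarily, and passing to a locally uniformly convergent subsequence. By Lemma 2, the waves converge to a jump $\phi$ if the centers stay at bounded distance from a take-off point, and to a saddle of $\Gamma$ otherwise.

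The limit operator $\mathcal L_\infty$ is triangular. Its second diagonal entry has no spectrum in $\operatorname{Re}\lambda>-c_0^2$. At a saddle, the first entry has constant coefficients with $F_V\le-\kappa$. At a jump, it is the formal adjoint of the linearization at a bistable front, whose spectrum is a simple zero and a remainder in $\operatorname{Re}\lambda\le-\kappa$ [23, §5.4].

So there is $\beta\in(0,c_0^2/2)$ such that the spectrum of $\mathcal L_\infty$ in $\operatorname{Re}\lambda\ge-\beta$ is empty at a saddle. At a jump it is the simple eigenvalue $0$, with eigenfunction $\Phi=(e^{-c_0\xi}\phi',0)$.

We claim that
$$\|U\|\le C\|(\mathcal L-\lambda)U\|\qquad\text{on }\Omega=\{\operatorname{Re}\lambda\ge-\beta,\ |\lambda|\ge\beta\}.$$
Write $f=(\mathcal L-\lambda)U$. The second equation gives $\|v\|\le C(\epsilon\|u\|+\|f\|)$. For large $|\lambda|$, the first gives $\|u\|\le C|\lambda|^{-1}(\|U\|+\|f\|)$, and the claim follows. Suppose it fails for bounded $\lambda$. Normalize $\|U\|=1$ and center at points where $|U|\ge1/2$. A local limit is then an eigenfunction of some $\mathcal L_\infty$ with eigenvalue in $\Omega$, which is impossible.

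The set $\Omega$ is connected and contains large real points of the resolvent set, so it lies in the resolvent set. The spectral projection $\Pi$ for $|\lambda|<\beta$ and the operator $\mathcal L\Pi$ are therefore uniformly bounded. Moreover,
$$f\text{ bounded and }f\to f_\infty\text{ locally}\quad\Longrightarrow\quad\Pi f\to\Pi_\infty f_\infty\text{ locally}.\tag{13}$$
Indeed, for $|\lambda|=\beta$ the functions $(\lambda-\mathcal L)^{-1}f$ are bounded and locally precompact, and the limit equation has only one bounded solution. Dominated convergence on the circle gives (13).

**Step 3: one approximate eigenfunction per jump.** In this step, a solution of the variational equation of (2) is identified with its $(V,n)$ components, which $L$ annihilates.

Let $j\ge2$, and let $[\xi_j-T,\xi_j]$ be the passage before jump $j$. Put $\sigma_j=\epsilon h(p_j)$ and $S_j=X'+\partial_TX$, with $\partial_TX$ as in Lemma 3. Continue $S_j$ past $\xi_j$ by the variational equation. The vector $S_j(\xi_j)$ is the derivative of the take-off point with respect to $T$. In the coordinates (5) it equals
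$$(0,\ \partial_TB,\ \sigma_j+\partial_TR).$$
By (6), $e^{-\mu T}=o(|\sigma_j|)$. So in a local limit centered at $\xi_j$, the quotient $S_j/\sigma_j$ converges to the solution $S$ of the layer variational equation with initial vector $\partial_y$. This vector is tangent to $\{b=0\}$. Hence $S=(\psi,1)$, where $\psi$ is bounded on $\xi\le0$ and
$$\psi''-c_0\psi'+F_V\psi+F_n=0 .$$

Fix a smooth function $\chi$ equal to $1$ on $\xi\le0$ and to $0$ on $\xi\ge1$. Define
$$Y_j=e^{-c(\xi-\xi_j)}\,\big(1-\chi(\xi-\xi_j+T)\big)\,\big(X'-\chi(\xi-\xi_j)S_j\big).$$
Lemma 3 gives $|Y_j|\le Ce^{-\mu|\xi-\xi_j|}$. Since $S_j=O(\epsilon)$ near $\xi_j$, the local limit of $Y_j$ there is $\Phi$.

Write $\mathcal LY_j=\sigma_jf_j$. Then $f_j$ is supported in the two unit intervals where the cutoffs vary. On the left one, it is $O(e^{-2\mu T}/|\sigma_j|)=o(1)$. On the right one, it converges to $f_\infty=-e^{-c_0\xi}L_\infty(\chi S)$, where $L_\infty$ is the limit of $L$. We claim that
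$$\Pi_\infty f_\infty=-K_j\Phi.\tag{14}$$

To see this, let $\zeta=\partial_n\phi$ be the derivative of the jump profile with respect to its level, the speed $\vartheta(n)$ varying with it. The function $\zeta$ is bounded, and differentiating the layer equation gives $L_\infty(\zeta,1)=(K_j\phi',0)$.

On $\xi\le0$, the difference $d=\psi-\zeta$ is a bounded solution of $d''-c_0d'+F_Vd=-K_j\phi'$. The unstable exponent at $-\infty$, which is also the decay rate of $\phi'$, exceeds $c_0$. So $d=O(e^{c_0\xi})$, and likewise for its derivatives. Thus $Z=e^{-c_0\xi}(\chi S-(\zeta,1))$ lies in the domain of $\mathcal L_\infty$, and $\mathcal L_\infty Z=-f_\infty-K_j\Phi$. Applying $\Pi_\infty$ proves (14).

For $j=1$, set $Y_1=e^{-c(\xi-\xi_1)}X'$, $\sigma_1=0$ and $f_1=-K_1Y_1$. The bound on $Y_j$, its local limit, the identity $\mathcal LY_j=\sigma_jf_j$ and (14) all remain true.

**Step 4: the small eigenvalues.** Give $\mathbb C^{2N}$ the maximum norm, and put
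$$\mathcal Y\alpha=\sum_j\alpha_jY_j,\qquad\mathcal F\alpha=\sum_j\alpha_jf_j,\qquad\mathcal K=\operatorname{diag}(K_j),\qquad\Sigma=\operatorname{diag}(\sigma_j).$$
The operators $\mathcal Y$ and $\mathcal F$ are bounded independently of $N$, and a local limit sees at most one term of each sum. By (13) and (14), all local limits of $(\Pi\mathcal Y-\mathcal Y)\alpha$ and $(\Pi\mathcal F+\mathcal Y\mathcal K)\alpha$ vanish for bounded $\alpha$. As the centers are arbitrary,
$$\|\Pi\mathcal Y-\mathcal Y\|=o(1),\qquad\|\Pi\mathcal F+\mathcal Y\mathcal K\|=o(1).\tag{15}$$

Consider the evaluation map $(u,v)\mapsto(u(\xi_j))_j$. Its composition with $\Pi\mathcal Y$ is within $o(1)$ of a diagonal matrix whose entries are bounded away from zero.

Evaluation is also injective on the range of $\Pi$. Otherwise, take $U=\Pi U$ of norm one in its kernel, and center where $|U|\ge1/2$. Since $\mathcal LU$ is bounded, $U$ has a nonzero local limit. By (13) this is a multiple of $\Phi$ whose first component vanishes at the take-off point, which is impossible.

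Hence $\Pi\mathcal Y$ is an isomorphism onto the range of $\Pi$, with uniformly bounded inverse. By (15) and the identity $\mathcal L\Pi\mathcal Y=\Pi\mathcal F\Sigma$, the matrix of $\mathcal L$ on this range is
$$(-\mathcal K+\mathcal E)\,\Sigma,\qquad\|\mathcal E\|_\infty=o(1).$$
It has the same characteristic polynomial as $\Sigma(-\mathcal K+\mathcal E)$. The Gershgorin discs of the latter have centers $-\sigma_j(K_j+o(1))$ and radii $o(|\sigma_j|)$. The first disc is $\{0\}$. No other disc meets the imaginary axis, however small $\sigma_j$ may be.

Now $\sigma_j>0$ before a downstroke, and $\sigma_j<0$ before an upstroke with $j>1$. By (8), the discs of downstrokes and of type 1 upstrokes lie in the left half-plane. The $r-1$ later upstrokes of type 0 occur only when $n_r<0$, by Theorem 2, so their discs lie in the right half-plane. Gershgorin's theorem gives the stated count.

**Step 5: nonlinear stability.** We use Evans' theorem for nerve axon equations [24]. Suppose that rest is exponentially stable, that $0$ is a simple eigenvalue of $L$, and that there is no other eigenvalue with $\operatorname{Re}\lambda\ge0$. Then the pulse is asymptotically stable in the supremum norm, up to translation.

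At rest, the Fourier mode $e^{ikx}$ has the matrix $\begin{pmatrix}F_V-k^2&F_n\\ \epsilon g'&-\epsilon\end{pmatrix}$. By (A1) its trace is negative and its determinant positive. Its eigenvalues tend to $-\infty$ and $-\epsilon$ as $|k|\to\infty$. So rest is exponentially stable, and the theorem applies when $r=1$. ∎

## 6 In the bistable range the burst never ends

For $I>I^\star$ the left branch is broken, and a membrane that has fired cannot slide back to rest. This is the range in which a Type IV neuron is bistable [9].

**Theorem 4.** *Assume (A1)–(A3) and $I>I^\star$. For small $\epsilon$ there is exactly one fast wave, and it is not solitary. Its word is $0111\cdots$ and its speed is $c_0+o(1)$. As $\xi\to+\infty$ it converges to a periodic spike train of temporal period $(\tau(|n_r|)+o(1))/\epsilon$.*

*Proof.* By Lemma 2, a fast wave begins with an upstroke of type 0 and never returns to the box around rest. It cannot remain in any other box, since $h$ has no zero there. So its word is $0111\cdots$. Such waves are exactly the one-sided chains for this word with $\eta_1=0$, and Lemma 4 provides exactly one.

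At the same speed, the two-sided chain for the constant sequence 1 is unique, so it is a periodic orbit. Let $d_j$ be the supremum of the differences between the two chains over all indices at least $j$. The contraction in (9) gives $d_j\le d_{j-1}/2$ for $j\ge3$, which proves convergence. The period is computed as in Theorem 1. ∎

## 7 Discussion

### Cooperativity lets an axon transmit a spike count

Under our assumptions and below $I^\star$, the sign that separates the old and new excitability types in [9] also decides what an axon can carry. A competitive axon has one stable fast solitary wave. A cooperative axon has one for every positive integer. Their speeds are exponentially close, and their interspike intervals are set, to leading order, by the nullclines alone. The other patterns, exponentially many in $N$, have one unstable eigenvalue for each pause.

### The rest state selects the firing rate behind the wave

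In the Type IV region, the singular spiking cycle of an isolated neuron runs between the folds $n_g$ and $n_f$. The train of Theorem 4 runs over the smaller interval $[|n_r|,n_d]$, so its frequency is strictly higher. Both ends of this interval are determined by the rest state ahead of the wave. A related selection of wave trains, by fronts invading an unstable state, is studied in [25].

### What the analysis leaves open

We have not treated waves whose speed tends to zero with $\epsilon$, nor the borderline cases $n_r=0$ and $I=I^\star$. The resemblance with [16] suggests that the single pulse undergoes an inclination flip near $n_r=0$, but we have not proved this. The stability in Theorem 3 is local, and does not say which stimuli launch a burst of a given length.
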